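# Optimal variance and sampling geometry in deconvolution for random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary random field on $\mathbb Z^d$ is observed with i.i.d. additive errors on finite regions $\Lambda_n$. Under weak dependence, the deconvolution kernel density estimator has the same limiting variance as for independent data. We determine the best variance compatible with the same centering and normalization, in the local asymptotic minimax sense. It is the classical variance divided by one plus an average of $\chi^2$ divergences, and it depends on the local geometry of the regions. The lower bound holds even if the copula of the field is known, and it is approached by estimators that do not use the copula. No Markov property or boundary condition is needed. We assume a compactly supported $C^s$ density, a smooth weakly dependent copula, regular symmetric self-decomposable errors of order $1<\beta<s+5/2$ (such as Laplace errors), a kernel with $s$ vanishing moments, and bandwidths in a range containing the rate-optimal one.

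For Gaussian copulas with summable correlations and positive spectral density, the kernel estimator is efficient exactly when each correlated lag occurs in $\Lambda_n$ with vanishing frequency. If these lags generate $\mathbb Z^d$, the regions are optimal exactly when $|\partial\Lambda_n|/|\Lambda_n|\to0$. The gain can be arbitrarily large.

## 1 Introduction and main results

Let $(X_i)_{i\in\mathbb Z^d}$ be a stationary real field whose marginal density $f_X$ is to be estimated. The data are $Y_i=X_i+\theta_i$ for $i$ in a finite set $\Lambda_n$. The errors $\theta_i$ are i.i.d. and independent of $X$, with known density $f_\theta$ and characteristic function $\phi_\theta$. For a kernel $K$ with Fourier transform $\phi_K$ and a bandwidth $b_n$, the estimator of Stefanski and Carroll [15] is
$$
\hat f_n(x)=\frac1{|\Lambda_n|b_n}\sum_{i\in\Lambda_n}g_{b_n}\Big(\frac{x-Y_i}{b_n}\Big),\qquad g_b(z)=\frac1{2\pi}\int e^{-\mathrm itz}\frac{\phi_K(t)}{\phi_\theta(t/b)}\,dt .
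$$
Its mean is $K_{b_n}*f_X(x)$, where $K_b=b^{-1}K(\cdot/b)$. Suppose that $|t|^\beta|\phi_\theta(t)|\to B>0$, and put $f_Y=f_X*f_\theta$ and $a_n=(|\Lambda_n|b_n^{2\beta+1})^{-1/2}$. The central limit theorem for this estimator reads
$$
\frac{\hat f_n(x)-K_{b_n}*f_X(x)}{a_n}\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma^2),\qquad \sigma^2=\kappa f_Y(x),\quad \kappa=\frac1{2\pi B^2}\int|t|^{2\beta}|\phi_K(t)|^2dt. \tag{1}
$$
It is due to Fan [7] for independent data, to Masry [12] for mixing sequences and to Li [11] for mixing fields on rectangles. Related results are in Comte, Dedecker and Taupin [3] and Kulik [10]. El Ghini and El Machkouri [5] treat mixing and physically dependent fields on regions satisfying
$$
|\partial\Lambda_n|/|\Lambda_n|\to0. \tag{2}
$$
Here $\partial\Lambda$ is the set of points of $\Lambda$ at distance one from its complement, for the maximum norm $|\cdot|$. (The Plancherel factor $1/2\pi$ is omitted in [5].)

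Neither the dependence nor the shape of the region appears in $\sigma^2$. We ask how far (1) can be improved by changing the estimator while keeping the centering, and we find that both appear in the answer. The reason is that the mean of $\hat f_n(x)$ comes from sites where $X_i$ is close to $x$, whereas its variance comes from sites where $Y_i$ is close to $x$. The neighbours of these two kinds of site have different laws. When the neighbours are observed, they can be used to give more weight to the first kind.

The closest published efficiency results we know of concern functionals estimable at the parametric rate. Söhl and Trabs [14] treat deconvolution with independent data, and Chen, Wu and Yi [2] treat copula-based Markov chains observed without error. For a hidden field, the difficulty is that the score involves conditional laws given all the data. Rebeschini and van Handel [13] showed that conditioning on noisy local observations can destroy the mixing of a random field. Our lower bound therefore avoids any assumption of conditional mixing.

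Fix an integer $s\ge1$ and a compact interval $A$. Fix also a density $f_X$ of class $C^s$ on $\mathbb R$ that vanishes outside $A$, and a point $x$ with $f_X(x)>0$. The dependence is described by a stationary field $U$ with uniform marginals on $(0,1)$, called the copula. For a density $f$ with distribution function $F$, let $\mathbb P_f$ denote the model in which $X_i=F^{-1}(U_i)$. Every stationary field with a marginal density has this form. The symbols $\mathbb P,\mathbb E$ without index refer to $f_X$, and $U_S$ means $(U_j)_{j\in S}$. Our assumptions are as follows.

**(A1)** The errors are symmetric, $\phi_\theta>0$, and $|t|^\beta\phi_\theta(t)\to B>0$ with $\beta>1$. The continuous density $f_\theta$ is positive, and is $C^\infty$ outside $0$. Moreover $f_\theta'$ is integrable, and each $f_\theta^{(k)}/f_\theta$ is bounded on $\{|y|\ge1/2\}$.

**(A2)** $K$ is even, $\int(1+|z|^{s+1})|K(z)|dz<\infty$, $\int K=1$, and $\int z^jK(z)dz=0$ for $1\le j\le s$. The support of $\phi_K$ lies in $[-1,1]$.

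**(A3)** $b_n\to0$, $a_n=O(b_n^s)$ and $b_n^{s+1}=o(a_n)$.

**(A4)** Given $(U_j)_{j\ne i}$, the variable $U_i$ has a density $\gamma_i$ of class $C^{s+1}$. On each compact subinterval of $(0,1)$, its derivatives of orders $0,\dots,s+1$ are bounded by a nonrandom constant.

**(A5)** For every finite $D\subset\mathbb Z^d$, $\sum_j\alpha(\sigma(U_D),\sigma(U_{D+j}))<\infty$, where $\alpha$ is the strong mixing coefficient.

**(A6)** Let $\iota(m)$ be the supremum of the conditional mutual information $I(U_0;U_{S'}\mid U_S)$ over disjoint finite sets $S,S'\subset\mathbb Z^d\setminus\{0\}$ with $S'\subset\{|j|\ge m\}$. Then $\iota(1)<\infty$ and $\iota(m)\to0$.

The errors are *self-decomposable* if, for each $c\in(0,1)$, $\theta_0$ has the law of $c\theta_0+\zeta$ for some $\zeta$ independent of $\theta_0$. The laws with $\phi_\theta(t)=(1+t^2)^{-\beta/2}$, $\beta>1$, are self-decomposable and satisfy (A1). The case $\beta=2$ is the Laplace law. Assumption (A3) allows the usual bandwidth $b_n\asymp|\Lambda_n|^{-1/(2s+2\beta+1)}$.

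To describe the geometry, let $\nu_n$ be the law of the set $(\Lambda_n-i)\setminus\{0\}$ when $i$ is uniform on $\Lambda_n$. We assume throughout that
$$
\nu_n\to\nu\quad\text{weakly on }\{0,1\}^{\mathbb Z^d\setminus\{0\}}. \tag{3}
$$
By compactness, every sequence of regions has a subsequence with this property.

Put $\xi_i=\gamma_i(F_X(x))$ and $\eta_i=f_\theta(x-X_i)$, so that $\mathbb E\xi_i=1$ and $\mathbb E\eta_i=f_Y(x)$. For $S\subset\mathbb Z^d\setminus\{0\}$, define
$$
J(S)=\mathbb E\,\frac{\mathbb E(\xi_0\mid Y_S)^2}{\mathbb E(\eta_0\mid Y_S)},\qquad \bar J=\int J(S)\,\nu(dS).
$$
The laws of $Y_S$ given $X_0=x$ and given $Y_0=x$ have densities $\mathbb E(\xi_0\mid Y_S)$ and $\mathbb E(\eta_0\mid Y_S)/f_Y(x)$ with respect to the law of $Y_S$. Hence $f_Y(x)J(S)=1+\chi^2(S)$, where $\chi^2(S)$ is the $\chi^2$ divergence of the first law from the second. The optimal variance will be
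$$
\sigma_\nu^2=\frac{\kappa}{\bar J}=\frac{\sigma^2}{1+\int\chi^2(S)\,\nu(dS)}. \tag{4}
$$

Let $\mathcal V(M,\varepsilon)$ be the set of $C^s$ densities $f$ that vanish outside $A$ and satisfy $\max_{j\le s}\|f^{(j)}\|_\infty\le M$ and $\|f-f_X\|_\infty\le\varepsilon$. The local asymptotic risk of a sequence $T=(T_n)$ of estimators based on $Y_{\Lambda_n}$ is
$$
R(T)=\lim_{M\to\infty}\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{f\in\mathcal V(M,\varepsilon)}\mathbb E_f\min\Big\{\frac{(T_n-K_{b_n}*f(x))^2}{a_n^2},\,M\Big\}.
$$

**Theorem 1.** *Assume (A1)–(A4) and (A6), with self-decomposable errors and $\beta<s+5/2$. Then $R(T)\ge\sigma_\nu^2$ for every $T$, even if $T$ depends on the law of $U$.*

To approach this bound, fix $m\ge1$ and let $D_m=\{j:0<|j|\le m\}$. Cut the real line at the points $k2^{-m}$, $|k|\le m2^m$, and let $[y]_m$ be the resulting interval that contains $y$. Give each $i\in\Lambda_n$ the label $V_i=(V_{i,j})_{j\in D_m}$, where $V_{i,j}=[Y_{i+j}]_m$ if $i+j\in\Lambda_n$ and $V_{i,j}=*$ otherwise. For $v$ in the finite set $\mathcal L_m$ of possible labels, put
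$$
\hat f_v(b)=\frac1{|\Lambda_n|b}\sum_{i:V_i=v}g_b\Big(\frac{x-Y_i}b\Big),\qquad \hat q_v=\frac1{2|\Lambda_n|b_n}\sum_{i:V_i=v}\mathbf 1_{\{|Y_i-x|\le b_n\}} .
$$
With $h_n=(b_na_n^{1/(s+1)})^{1/2}$ and $\lambda_m=(m|\mathcal L_m|)^{-1}$, define
$$
\hat w_v=\frac{\hat f_v(h_n)}{\hat q_v+\lambda_m},\qquad \tilde f_{n,m}(x)=\frac{\sum_v\hat w_v\hat f_v(b_n)}{\sum_v\hat w_v\hat f_v(h_n)}\ \sum_v\hat f_v(h_n).
$$
The estimator is set to $0$ if the denominator vanishes. It does not involve the copula.

**Theorem 2.** *Assume (A1)–(A5). There are numbers $\sigma_m^2$, with $\sigma_m^2\to\sigma_\nu^2$ as $m\to\infty$, for which the following holds. If $m$ and $M$ are fixed, $\varepsilon_n\to0$ and $f_n\in\mathcal V(M,\varepsilon_n)$, then under $\mathbb P_{f_n}$,*
$$
a_n^{-1}\big(\tilde f_{n,m}(x)-K_{b_n}*f_n(x)\big)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_m^2).
$$
*The same holds for $\hat f_n(x)$ with variance $\sigma^2$.*

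**Remark 1.** The risks of the two estimators are therefore $\sigma_m^2$ and $\sigma^2$, also when $\liminf$ is replaced by $\limsup$. Under the hypotheses of both theorems,
$$
\inf_TR(T)=\sigma_\nu^2 .
$$
So the normalization in (1) cannot be improved, and the variance can be reduced to (4) but no further. We make no claim about the lower bound when $\beta\ge s+5/2$.

Since $J$ increases with $S$, we always have $\sigma_{\min}^2\le\sigma_\nu^2\le\sigma^2$, where $\sigma_{\min}^2=\kappa/J(\mathbb Z^d\setminus\{0\})>0$. For Gaussian copulas we can identify the regions that give the two extreme values.

Let $W$ be a centered stationary Gaussian field with unit variance, absolutely summable correlations $r(j)$ and everywhere positive spectral density. An example is a normalized Gaussian linear field with summable coefficients whose transfer function has no zero. Let $U_i=\Phi(W_i)$, with $\Phi$ the standard normal distribution function, and let $\mathcal R=\{j\ne0:r(j)\ne0\}$.

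**Proposition 1.** *This copula satisfies (A4), (A5) and (A6).*

**Theorem 3.** *Assume (A1), and let $U$ be a Gaussian copula as above.*

1. *$\sigma_\nu^2=\sigma^2$ if and only if $|\Lambda_n\cap(\Lambda_n+j)|=o(|\Lambda_n|)$ for every $j\in\mathcal R$.*
2. *Suppose that $\mathcal R$ generates $\mathbb Z^d$. Then $\sigma_\nu^2=\sigma_{\min}^2$ if and only if (2) holds. Moreover, for some $c_0>0$ that does not depend on the regions,*
$$
\sigma_\nu^2\ge\sigma_{\min}^2+c_0\lim_n|\partial\Lambda_n|/|\Lambda_n| .
$$
3. *If $r(j)=\rho^{|j_1|+\dots+|j_d|}$, then $\sigma_{\min}^2/\sigma^2\to0$ as $\rho\uparrow1$.*

**Remark 2.** By Theorem 2, the boundary condition (2) of [5] is not needed for (1) under our assumptions. El Machkouri [6] noted the same for error-free data. Theorem 3 gives (2) another role: it characterizes the best sampling regions. On these regions the kernel estimator is inefficient for every dependent Gaussian copula of the above type, and its efficiency can be arbitrarily close to zero.

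## 2 Proofs

By translation we take $x=0$. We write $N,b,a,\Lambda$ for $|\Lambda_n|,b_n,a_n,\Lambda_n$. The letter $C$ denotes constants independent of $n$. The lemmas and Proposition 1 are proved in the appendix.

By (A1), $f_\theta$ is bounded and uniformly continuous, and
$$
C^{-1}f_\theta(y)\le f_\theta(y-z)\le Cf_\theta(y)\qquad(y\in\mathbb R,\ z\in A). \tag{5}
$$
In particular $C^{-1}\le\eta_i\le C$, and (A4) gives $0\le\xi_i\le C$. For a $\sigma$-algebra $\mathcal G$, completing the square gives
$$
J_i(\mathcal G):=\mathbb E\,\frac{\mathbb E(\xi_i\mid\mathcal G)^2}{\mathbb E(\eta_i\mid\mathcal G)}=\max_{w\in L^2(\mathcal G)}\mathbb E(2w\xi_i-w^2\eta_i). \tag{6}
$$
The unique maximizer is $w=\mathbb E(\xi_i\mid\mathcal G)/\mathbb E(\eta_i\mid\mathcal G)$, and it takes values in $[0,C]$. Thus $J_i$ is bounded and increasing in $\mathcal G$. It is unchanged when independent variables are adjoined to $\mathcal G$. By martingale convergence, it is continuous along increasing sequences of $\sigma$-algebras.

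Suppose that $\mathcal G$ is generated by variables attached to sites other than $i$. Then under $\mathbb P_f$ the conditional density of $X_i$ is
$$
\bar\gamma(F(z))f(z),\qquad\bar\gamma=\mathbb E_f(\gamma_i\mid\mathcal G), \tag{7}
$$
and $\bar\gamma$ obeys the bounds in (A4).

Finally, let $k_n\to k$ in $L^2(\mathbb R)$ and $G_n=b^{-1/2}k_n(\cdot/b)$, with $b\to0$. Then, uniformly in $z\in A$,
$$
\int G_n^2(y)f_\theta(y-z)\,dy\to\|k\|_2^2f_\theta(z),\qquad\int|G_n(y)|f_\theta(y-z)\,dy\to0. \tag{8}
$$
This is immediate if $k_n=k$ is bounded with compact support. The general case follows by approximation, because the first integral is at most $C\|k_n\|_2^2$ and dominates the square of the second.

Let $g_0$ be the function with Fourier transform $B^{-1}|t|^\beta\phi_K(t)$. It satisfies $\|g_0\|_2^2=\kappa$.

### 2.1 Proof of Theorem 1

**Step 1: a one-parameter family.** For a real $\varphi\in C_c^\infty(\mathbb R)$, put $\Psi=\varphi^{(2s+2)}$ and $\psi=\Psi'$. Let $\omega$ be the real $L^2$ function with Fourier transform $B|t|^{-\beta}\hat\psi(t)$. Parseval's identity gives $\int K\psi=\int g_0\omega$.

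These functions $\omega$ form a dense subspace of $L^2$. Indeed, if $k$ is orthogonal to all of them, the tempered distribution $|t|^{-\beta}t^{2s+3}\overline{\hat k(t)}$ has zero Fourier transform, so $k=0$. We can therefore choose $\varphi$ with $\int K\psi=1$ and with $\|\omega\|_2^2$ as close to $1/\kappa$ as we wish.

Fix $u_*>0$ and $c\in[1/2,1)$. For $|u|\le u_*$, put
$$
f_u(z)=c^{-1}f_X(z/c)+ua\,\psi(z/b),\qquad F_u(z)=F_X(z/c)+uab\,\Psi(z/b).
$$
For large $n$, $f_u$ is a density with distribution function $F_u$, and it is bounded below near $0$. By (A3), its $C^s$ norm is bounded by a number $M_0$ independent of $n,u,c$. If $M\ge M_0$ and $c$ is close enough to $1$ in terms of $\varepsilon$, all the $f_u$ belong to $\mathcal V(M,\varepsilon)$ for large $n$. Also,
$$
K_b*f_u(0)=K_b*f_0(0)+ua. \tag{9}
$$

Write $\mathbb E_u$ for $\mathbb E_{f_u}$, and let $p_u(y)=\mathbb E\prod_{i\in\Lambda}f_\theta(y_i-F_u^{-1}(U_i))$ be the density of the data. The variable $X_i=F_u^{-1}(U_i)$ is continuously differentiable in $u$. Its derivative is $-ab\Psi(X_i/b)/f_u(X_i)$, read as zero outside the support of the numerator. Since $f_\theta'\in L^1$, the map $u\mapsto p_u$ is continuously differentiable into $L^1$. For bounded $H=H(Y_\Lambda)$,
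$$
\frac d{du}\mathbb E_uH=\mathbb E_u\Big(H\sum_{i\in\Lambda}\Xi_i\Big),\qquad\Xi_i=\frac{ab\,\Psi(X_i/b)}{f_u(X_i)}\,\frac{f_\theta'(\theta_i)}{f_\theta(\theta_i)} . \tag{10}
$$
Let $\mathcal I_n(u)=\int\dot p_u^2/p_u$ be the Fisher information. Put $\varrho(c)=\max_{z\in A}f_\theta(z)/f_\theta(cz)$, which tends to $1$ as $c\to1$. Steps 2 to 4 prove that
$$
\limsup_n\sup_{|u|\le u_*}\mathcal I_n(u)\le\varrho(c)\,\|\omega\|_2^2\,\bar J. \tag{11}
$$

**Step 2: an orthogonal representation of the score.** Fix $L\ge1$ and tile $\mathbb Z^d$ by a grid of cubes of side $L$. The position of the grid will be chosen in Step 4. The nonempty intersections $\Gamma$ of the cubes with $\Lambda$ are called cells. For $i\in\Gamma$, define
$$
\Sigma_i=\mathbb E_u(\Xi_i\mid Y_\Gamma,U_{\Lambda\setminus\Gamma}),\qquad\Sigma_\Gamma=\sum_{i\in\Gamma}\Sigma_i,\qquad\Theta_\Gamma=\mathbb E_u(\Sigma_\Gamma\mid U)\prod_{i\in\Gamma}\frac{f_\theta(Y_i)}{f_\theta(\theta_i)} .
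$$
The variable $H$ is a function of $Y_\Gamma$, $U_{\Lambda\setminus\Gamma}$ and $\theta_{\Lambda\setminus\Gamma}$. The last of these is independent of $(U,\theta_\Gamma)$. Hence $\mathbb E_u(H\Xi_i)=\mathbb E_u(H\Sigma_i)$.

The correction $\Theta_\Gamma$ is orthogonal to every such $H$. Integrating out $\theta_\Gamma$ gives
$$
\mathbb E_u(H\Theta_\Gamma)=\mathbb E_u\Big[\mathbb E_u(\Sigma_\Gamma\mid U)\int H(y_\Gamma,Y_{\Lambda\setminus\Gamma})\prod_{i\in\Gamma}f_\theta(y_i)\,dy_\Gamma\Big].
$$
After the other errors are integrated out, the integral becomes a bounded function $\bar H$ of $U_{\Lambda\setminus\Gamma}$. The expression is then $\mathbb E_u(\Sigma_\Gamma\bar H)=\sum_{i\in\Gamma}\mathbb E_u(\Xi_i\bar H)$. This vanishes because $\mathbb E_u(\Xi_i\mid U)=0$.

By (10), the score $\dot p_u/p_u$ is thus the conditional expectation of $\sum_\Gamma(\Sigma_\Gamma-\Theta_\Gamma)$ given the data. Given $U$, the term $\Sigma_\Gamma-\Theta_\Gamma$ depends only on $\theta_\Gamma$. It has conditional mean zero, since the product in $\Theta_\Gamma$ has conditional mean one. The terms are therefore orthogonal, and
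$$
\mathcal I_n(u)\le\sum_\Gamma\mathbb E_u(\Sigma_\Gamma-\Theta_\Gamma)^2. \tag{12}
$$

**Step 3: the contribution of one cell.** Put $\omega_n(y)=b^{-1/2}\omega(y/b)\mathbf 1_{\{|y|\le1\}}$ and
$$
k_\gamma(y)=b^{1/2-\beta}\int\gamma(F_u(z))\,\Psi(z/b)\,f_\theta'(y-z)\,dz .
$$

**Lemma 1.** *We have $\int\big(k_\gamma-\gamma(F_X(0))\,\omega_n\big)^2/f_\theta\to0$. The convergence is uniform in $|u|\le u_*$ and in functions $\gamma$ with a common $C^{s+1}$ bound on a fixed neighbourhood of $F_X(0)$.*

All error terms in this step are uniform in $u$, in the cell and in the site. For $i\in\Gamma$, let
$$
\mathcal G_i=\sigma(Y_{\Gamma\setminus\{i\}},U_{\Lambda\setminus\Gamma}),\qquad\bar\gamma_i=\mathbb E_u(\gamma_i\mid\mathcal G_i),\qquad q_i(y)=\mathbb E_u(f_\theta(y-X_i)\mid\mathcal G_i).
$$
Then $q_i$ is the conditional density of $Y_i$, and it is comparable to $f_\theta$ by (5). Bayes' formula and (7) give $\sqrt N\,\Sigma_i=k_{\bar\gamma_i}(Y_i)/q_i(Y_i)$. By Lemma 1,
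$$
\|\sqrt N\,\Sigma_i-\Sigma_i'\|_2\to0,\qquad\text{where }\ \Sigma_i'=\mathbb E_u(\xi_i\mid\mathcal G_i)\,\frac{\omega_n(Y_i)}{q_i(Y_i)} .
$$

We have $|\Sigma_i'|\le C|\omega_n(Y_i)|$, and the $Y_i$ are independent given $U$. So (8) shows that $\mathbb E_u(|\Sigma_i'|\mid U)\to0$ uniformly, and that $\mathbb E_u|\Sigma_i'\Sigma_j'|\to0$ for $i\ne j$. The product in $\Theta_\Gamma$ is at most $C^{L^d}$ by (5). Consequently $N\mathbb E_u\Theta_\Gamma^2\to0$.

The functions $1/q_i$ are uniformly bounded and equicontinuous on $[-1,1]$. Hence $\int\omega_n^2/q_i=\|\omega\|_2^2/q_i(0)+o(1)$, and
$$
N\,\mathbb E_u(\Sigma_\Gamma-\Theta_\Gamma)^2=\|\omega\|_2^2\sum_{i\in\Gamma}\mathbb E_u\frac{\mathbb E_u(\xi_i\mid\mathcal G_i)^2}{\mathbb E_u(f_\theta(X_i)\mid\mathcal G_i)}+o(1). \tag{13}
$$

We may replace $u$ by $0$ on the right. Indeed, as in (6), each summand is the maximum of $\mathbb E_u(2w\xi_i-w^2f_\theta(X_i))$ over functions $w$ of $(Y_{\Gamma\setminus\{i\}},U_{\Lambda\setminus\Gamma})$ with values in $[0,C]$. Since $|F_u^{-1}-F_0^{-1}|\le Cb$, the replacement changes $f_\theta(X_i)$ by $o(1)$. It also changes the law of $(U,Y_\Gamma)$ by $o(1)$ in total variation.

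We now use self-decomposability. Under $\mathbb P$, let $Y_i'=cY_i+\zeta_i$. Here the $\zeta_i$ are i.i.d., independent of everything else, and such that $c\theta_i+\zeta_i$ has density $f_\theta$. The pair $(U,Y')$ has the law that $(U,Y)$ has for $u=0$. There are at most $N$ cells, so (12) and (13) yield
$$
\sup_u\mathcal I_n(u)\le\frac{\varrho(c)\|\omega\|_2^2}N\sum_\Gamma\sum_{i\in\Gamma}J_i\big(Y'_{\Gamma\setminus\{i\}},U_{\Lambda\setminus\Gamma}\big)+o(1). \tag{14}
$$

**Step 4: removing the hidden variables outside the cell.** We show that knowing $U_{\Lambda\setminus\Gamma}$ is worth asymptotically no more than replacing $Y'$ by $Y$. The idea of combining a small change in the observations with a bound on boundary information appears in El Alaoui and Montanari [4], who reveal a small fraction of the hidden values. Here the change comes from shrinking $f_X$ by the factor $c$, which keeps us inside the model.

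For a probability measure $\pi$ on $A$, put $q_\pi(y)=\int f_\theta(y-z)\pi(dz)$ and $\bar q_\pi(y)=\int f_\theta(y-cz)\pi(dz)$. With $\mathrm{KL}$ the Kullback–Leibler divergence, let
$$
\mathcal D(\pi',\pi)=\mathrm{KL}(q_{\pi'}\|q_\pi)-\mathrm{KL}(\bar q_{\pi'}\|\bar q_\pi).
$$
Let $\Pi$ consist of those $\pi$ that have, on a fixed small open interval around $0$, a density $\dot\pi$ bounded by $C_1$ and $C_1$-Lipschitz. Take $C_1$ so large that $\Pi$ contains all the conditional laws (7) with $f=f_X$. Set $\jmath(\pi)=\dot\pi(0)^2/(f_X(0)^2q_\pi(0))$.

**Lemma 2.** *For each $\delta>0$ there is $C_{c,\delta}$ such that $\jmath(\pi')\le\jmath(\pi)+\delta+C_{c,\delta}\,\mathcal D(\pi',\pi)$ for all $\pi,\pi'\in\Pi$.*

Order the sites of a cell $\Gamma$, and write $Z=U_{\Lambda\setminus\Gamma}$. Let $\mathcal H_i$ be generated by the $Y_j$ with $j<i$ and the $Y_j'$ with $j>i$, for $j\in\Gamma$. Let $\pi_i$ and $\pi_i'$ be the conditional laws of $X_i$ given $\mathcal H_i$ and given $(\mathcal H_i,Z)$. The properties of (6) give
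$$
J_i(Y'_{\Gamma\setminus\{i\}},Z)\le J_i(\mathcal H_i,Z)=\mathbb E\jmath(\pi_i'),\qquad\mathbb E\jmath(\pi_i)=J_i(\mathcal H_i)\le J_i(Y_{\Gamma\setminus\{i\}}).
$$
Furthermore,
$$
\mathbb E\mathcal D(\pi_i',\pi_i)=I(Z;Y_i\mid\mathcal H_i)-I(Z;Y_i'\mid\mathcal H_i)=I(Z;Y_i,\mathcal H_i)-I(Z;Y_i',\mathcal H_i).
$$
These quantities are finite by (5). Their sum over $i\in\Gamma$ telescopes to $I(Z;Y_\Gamma)-I(Z;Y'_\Gamma)$, which is at most $I(Z;U_\Gamma)$. Lemma 2 now gives
$$
\sum_{i\in\Gamma}J_i(Y'_{\Gamma\setminus\{i\}},Z)\le\sum_{i\in\Gamma}J\big((\Lambda-i)\cap D_L\big)+\delta|\Gamma|+C_{c,\delta}\,I(U_\Gamma;U_{\Lambda\setminus\Gamma}). \tag{15}
$$

Let $m_i$ be the distance from $i$ to the complement of its cube. The chain rule gives $I(U_\Gamma;U_{\Lambda\setminus\Gamma})\le\sum_{i\in\Gamma}\iota(m_i)$. The average of $\iota(m_i)$ over the $L^d$ positions of the grid is a number $\iota_L$ independent of $i$, and $\iota_L\to0$ by (A6). For each $n$, choose a position with $\sum_{i\in\Lambda}\iota(m_i)\le N\iota_L$. Then (3), (14) and (15) give
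$$
\limsup_n\sup_u\mathcal I_n(u)\le\varrho(c)\|\omega\|_2^2\Big(\int J(S\cap D_L)\,\nu(dS)+\delta+C_{c,\delta}\,\iota_L\Big).
$$
The integral is at most $\bar J$. Letting $L\to\infty$ and then $\delta\to0$ proves (11).

**Step 5: conclusion.** We use the van Trees argument (see [8]) with a bounded loss. Let $\mu(u)=u_*^{-1}\cos^2(\pi u/2u_*)$ on $[-u_*,u_*]$, so that $\int\mu'^2/\mu=\pi^2/u_*^2$. Let $\ell(z)=\sqrt M\tanh(z/\sqrt M)$, so that $\ell^2\le\min(z^2,M)$ and $\ell'=1-\ell^2/M$. Put $\hat u=(T_n-K_b*f_0(0))/a$.

The derivative of $\mu(u)\mathbb E_u\ell(\hat u-u)$ integrates to zero. Therefore
$$
\int\mu(u)\,\mathbb E_u\ell'(\hat u-u)\,du=\iint\ell(\hat u-u)\,(\mu'p_u+\mu\dot p_u)\,dy\,du .
$$
Let $R_n$ be the supremum over $\mathcal V(M,\varepsilon)$ in the definition of $R(T)$. By (9), $\mathbb E_u\ell^2(\hat u-u)\le R_n$. The Cauchy–Schwarz inequality and $\int\dot p_u=0$ give
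$$
1-R_n/M\le R_n^{1/2}\Big(\pi^2/u_*^2+\sup_u\mathcal I_n(u)\Big)^{1/2}.
$$
We may assume that $R(T)<\infty$. Take the lower limit in $n$ and use (11). Then let $c\to1$, $\varepsilon\to0$, $M\to\infty$ and $u_*\to\infty$, in this order. We obtain $1\le R(T)\|\omega\|_2^2\bar J$. Letting $\|\omega\|_2^2\to1/\kappa$ proves the theorem. ∎

### 2.2 Proof of Theorem 2

For a label $v$, let $S_v=\{j\in D_m:v_j\ne*\}$ and $E_v=\{[Y_j]_m=v_j\text{ for all }j\in S_v\}$. Let $\nu_{n,v}$ and $\nu_v$ be the probabilities of $\{S:S\cap D_m=S_v\}$ under $\nu_n$ and $\nu$. Put
$$
p_v=\nu_v\,\mathbb E(\xi_0\mathbf 1_{E_v}),\qquad q_v=\nu_v\,\mathbb E(\eta_0\mathbf 1_{E_v}).
$$
Then $\sum_vp_v=1$ and $\sum_vq_v=f_Y(0)$. Also $p_v\le C_2q_v$, with $C_2$ independent of $m$.

**Lemma 3.** *Let $b\to0$ be any bandwidth sequence with $Nb\to\infty$. Under $\mathbb P_{f_n}$, the variables $(Nb^{2\beta+1})^{1/2}(\hat f_v(b)-\mathbb E_{f_n}\hat f_v(b))$, $v\in\mathcal L_m$, converge jointly in law to independent centered normal variables with variances $\kappa q_v$. Moreover $\hat q_v\to q_v$ in probability.*

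Summing over $v$ gives the assertion about $\hat f_n$.

We next compute the means. Let $F_n$ be the distribution function of $f_n$. Where $0<F_n(z)<1$, put
$$
p_{n,v}(z)=\nu_{n,v}\,\mathbb E_{f_n}\big(\gamma_0(F_n(z))\mathbf 1_{E_v}\big).
$$
Elsewhere $f_n(z)=0$, and we set $p_{n,v}(z)=0$. These functions take values in $[0,1]$, and $\sum_vp_{n,v}(0)=1$. Since $F_n^{-1}(U_j)\to F_X^{-1}(U_j)$ almost surely, we have $p_{n,v}(0)\to p_v$.

The label $V_i$ does not involve $\theta_i$, and integrating $g_b(-Y_i/b)$ over $\theta_i$ gives $K(X_i/b)$. By (7),
$$
\mathbb E_{f_n}\hat f_v(b)=\int K(z)\,(p_{n,v}f_n)(bz)\,dz .
$$
The function $F_n$ has one more derivative than $f_n$. So (A4) bounds $p_{n,v}$ in $C^{s+1}$ near $0$, uniformly in $n$. Expand $p_{n,v}-p_{n,v}(0)$ to order $s$ and $f_n$ to order $s-1$. Their product is a polynomial of degree at most $s$, with bounded coefficients and no constant term, plus $O(|z|^{s+1})$. The product is bounded, so this estimate holds on all of $\mathbb R$. Writing $\tau_n(b)=K_b*f_n(0)$, we get from (A2)
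$$
\mathbb E_{f_n}\hat f_v(b)=p_{n,v}(0)\,\tau_n(b)+O(b^{s+1}).
$$

By (A3), $h_n/b_n\to\infty$ and $h_n^{s+1}=o(a_n)$. Applying Lemma 3 at both bandwidths gives
$$
\hat f_v(b_n)=p_{n,v}(0)\tau_n(b_n)+a_nZ_{n,v},\qquad\hat f_v(h_n)=p_{n,v}(0)\tau_n(h_n)+o_P(a_n),
$$
where $(Z_{n,v})_v$ has the normal limit of that lemma. Both $\tau_n(b_n)$ and $\tau_n(h_n)$ tend to $f_X(0)>0$. Hence $\hat w_v\to f_X(0)w_v$ in probability, where $w_v=p_v/(q_v+\lambda_m)$. Since $\sum_vw_vp_v>0$, substitution gives
$$
\tilde f_{n,m}(0)=\tau_n(b_n)+a_n\frac{\sum_vw_vZ_{n,v}}{\sum_vw_vp_v}+o_P(a_n).
$$
This proves asymptotic normality, with $\sigma_m^2=\kappa\sum_vw_v^2q_v/(\sum_vw_vp_v)^2$.

It remains to find the limit of $\sigma_m^2$. Put
$$
J^{(m)}=\sum_{v:q_v>0}\frac{p_v^2}{q_v}=\int J_0\big([Y_j]_m,\ j\in S\cap D_m\big)\,\nu(dS).
$$
For each $S$, the $\sigma$-algebras in the integrand increase to $\sigma(Y_S)$. Thus $J^{(m)}\uparrow\bar J$. The Cauchy–Schwarz inequality gives $\sigma_m^2\ge\kappa/J^{(m)}$. In the other direction, $w_vq_v\le p_v$ gives $\sigma_m^2\le\kappa/\sum_vw_vp_v$, and
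$$
J^{(m)}-\sum_vw_vp_v=\sum_{v:q_v>0}\frac{\lambda_mp_v^2}{q_v(q_v+\lambda_m)}\le\frac{C_2^2}m .
$$
Therefore $\sigma_m^2\to\kappa/\bar J$. ∎

### 2.3 Proof of Theorem 3

The first two parts rest on the fact that a correlated site is never redundant.

**Lemma 4.** *If $e\in\mathcal R$ and $S\subset\mathbb Z^d\setminus\{0,e\}$, then $J(S\cup\{e\})>J(S)$.*

*Part 1.* If $S\cap\mathcal R=\emptyset$, then $W_0$ is independent of $W_S$, so $\chi^2(S)=0$. If $S$ contains some $e\in\mathcal R$, then $J(S)\ge J(\{e\})>J(\emptyset)$. Hence $\sigma_\nu^2=\sigma^2$ exactly when $\nu\{S:e\in S\}=0$ for all $e\in\mathcal R$. This probability equals $\lim_n|\Lambda\cap(\Lambda+e)|/N$.

*Part 2.* Let $J_{\max}=J(\mathbb Z^d\setminus\{0\})$, and put $\Delta(j)=\lim_nN^{-1}|\{i\in\Lambda:i+j\notin\Lambda\}|$. For $j\ne0$ this is $\nu\{S:j\notin S\}$. We have $\Delta(j+k)\le\Delta(j)+\Delta(k)$ and
$$
\max_{|j|=1}\Delta(j)\le\lim_n\frac{|\partial\Lambda|}N\le\sum_{|j|=1}\Delta(j).
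$$
Under (2), $\Delta$ therefore vanishes identically. Then $\nu$ is concentrated on $\mathbb Z^d\setminus\{0\}$, and $\bar J=J_{\max}$.

Conversely, for $e\in\mathcal R$,
$$
J_{\max}-\bar J\ge\Delta(e)\big(J_{\max}-J(\mathbb Z^d\setminus\{0,e\})\big),
$$
and the last factor is positive by Lemma 4. The set $\mathcal R$ is symmetric and generates the lattice, so each $j$ with $|j|=1$ is a finite sum of its elements. It follows that $\lim_n|\partial\Lambda|/N\le C(J_{\max}-\bar J)$, with $C$ independent of the regions. We conclude by the inequality $\sigma_\nu^2-\sigma_{\min}^2\ge\kappa(J_{\max}-\bar J)/J_{\max}^2$.

*Part 3.* Fix $\delta>0$. The errors are symmetric with positive density. We can therefore choose $m$ so that the median $\bar\theta$ of $(\theta_j)_{j\in D_m}$ satisfies $\mathbb P(|\bar\theta|\le\delta)\ge1/2$. Let $E$ be the event that the median of $(Y_j)_{j\in D_m}$ lies in $[-\delta,\delta]$. Taking multiples of $\mathbf 1_E$ in (6) gives
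$$
J_{\max}\ge\frac{\mathbb P(E\mid X_0=0)^2}{\|f_\theta\|_\infty\,\mathbb P(E)} .
$$
As $\rho\uparrow1$, each $X_j-X_0$ tends to zero in probability. This is also true given $X_0=0$, because $F_X^{-1}$ is continuous at $F_X(0)$. So the numerator has a limit of at least $1/4$, while
$$
\mathbb P(E)\to\mathbb P(|X_0+\bar\theta|\le\delta)\le2\delta\|f_X\|_\infty .
$$
Since $\delta$ is arbitrary, $J_{\max}\to\infty$. The variance $\sigma^2$ does not depend on $\rho$. ∎

## 3 Appendix

*Proof of Lemma 1.* The functions $F_u$ are bounded in $C^{s+1}$. On the support of $\Psi(\cdot/b)$, Taylor's formula therefore gives
$$
\gamma(F_u(z))=\sum_{j=0}^sc_jz^j+O(b^{s+1}),
$$
with bounded coefficients and $c_0=\gamma(F_X(0))+o(1)$. Put $\Psi_j(z)=z^j\Psi(z)$. Then
$$
k_\gamma=\sum_{j=0}^sc_jb^jP_j+b^{1/2-\beta}\,Q*f_\theta',\qquad P_j=b^{1/2-\beta}\,\Psi_j(\cdot/b)*f_\theta',
$$
where $|Q|\le Cb^{s+1}$ and $Q$ vanishes outside $[-Cb,Cb]$. The moments of $\Psi_j$ of orders $0,\dots,s+1$ vanish.

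For $|y|>1$, expand $f_\theta'(y-z)$ in $z$. The vanishing moments and (A1) give $|P_j(y)|\le Cb^{s+5/2-\beta}f_\theta(y)$. The term containing $Q$ satisfies the same bound, since $\|Q\|_1\le Cb^{s+2}$. As $\beta<s+5/2$, the integral over $|y|>1$ tends to zero.

On $[-1,1]$ the density $f_\theta$ is bounded below, so unweighted $L^2$ estimates suffice. The Fourier transform of $b^{1/2}P_j(b\,\cdot)$ is $b^{-\beta}\phi_\theta(t/b)\widehat{\Psi_j'}(t)$. It is dominated by $C|t|^{-\beta}|\widehat{\Psi_j'}(t)|$. This bound is square integrable, because $\widehat{\Psi_j'}$ is a Schwartz function that is $O(|t|^{s+3})$ at zero. Dominated convergence gives $\|P_j\|_2=O(1)$ and $\|P_0-b^{-1/2}\omega(\cdot/b)\|_2\to0$.

For the remaining term we use Plancherel's theorem. If $\beta>3/2$, then
$$
\|Q*f_\theta'\|_2\le\|Q\|_1\|t\phi_\theta(t)\|_2=O(b^{s+2}).
$$
If $1<\beta\le3/2$, then
$$
\|Q*f_\theta'\|_2\le\|Q\|_2\|t\phi_\theta(t)\|_\infty=O(b^{s+3/2}).
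$$
In both cases $b^{1/2-\beta}\|Q*f_\theta'\|_2\to0$. ∎

*Proof of Lemma 2.* By the Arzelà–Ascoli theorem, $\Pi$ is weakly compact and $\jmath$ is continuous on it. By (5) and dominated convergence, $\mathcal D$ is continuous. It suffices to show that $\mathcal D\ge0$, with equality only on the diagonal. For then $\mathcal D$ is bounded below by a positive constant on the compact set $\{\jmath(\pi')\ge\jmath(\pi)+\delta\}$, and $\jmath$ is bounded.

Let $Y$ have density $q_\pi$, and let $Y'=cY+\zeta$ with $\zeta$ independent of $Y$. The ratios $l=q_{\pi'}/q_\pi$ and $\bar l=\bar q_{\pi'}/\bar q_\pi$ are continuous, and $\bar l(Y')=\mathbb E(l(Y)\mid Y')$. Jensen's inequality for $z\log z$ gives $\mathcal D\ge0$. Equality forces $l(Y)=\bar l(Y')$ almost surely.

In that case, continuity and $q_\pi>0$ give $l(y)=\bar l(cy+z)$ for every real $y$ and every $z$ in the support of $\zeta$. So every difference of two points of this support is a period of $\bar l$. The periods form a closed subgroup of $\mathbb R$. If it were discrete, $\zeta$ would be supported on a translate of it, and its characteristic function would have modulus one at arbitrarily large arguments. But this function is $\phi_\theta(t)/\phi_\theta(ct)$, which tends to $c^\beta<1$.

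Thus $\bar l$ is constant, and so is $l$. Hence $q_{\pi'}=q_\pi$. Since $\phi_\theta$ has no zero, $\pi'=\pi$. ∎

*Proof of Lemma 3.* Expectations in this proof are under $\mathbb P_{f_n}$. As in [3], we separate the fluctuations of the hidden field from those of the errors. By (A5) and the covariance inequality $|\mathrm{Cov}(\chi,\chi')|\le4\alpha\|\chi\|_\infty\|\chi'\|_\infty$,
$$
\mathrm{Var}\sum_{i\in\Lambda}\chi_i=O(N) \tag{16}
$$
whenever the $\chi_i$ are uniformly bounded and each $\chi_i$ is a function of $(U_j)_{|j-i|\le m}$.

Since $1/\phi_\theta(t)\le C(1+|t|)^\beta$, the even functions $b^\beta g_b$ are uniformly bounded and converge to $g_0$ in $L^2$. Put $G_n(y)=b^{\beta-1/2}g_b(y/b)$. For a function $t:\mathcal L_m\to\mathbb R$, let $Q_i=t(V_i)G_n(Y_i)$. By the Cramér–Wold device, we must show that $N^{-1/2}\sum_i(Q_i-\mathbb EQ_i)$ converges to $\mathcal N(0,\kappa\sum_vt(v)^2q_v)$.

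We have $\mathbb E(Q_i\mid U)=b^{\beta-1/2}K(X_i/b)\,\mathbb E(t(V_i)\mid U)$, and $K$ is bounded. By (16), these conditional means contribute a term of variance $O(b^{2\beta-1})$, which tends to zero.

Given $U$, the field $(Q_i)$ is $2m$-dependent. By (8), uniformly in the sites and in $U$,
$$
\mathrm{Cov}(Q_i,Q_j\mid U)=o(1)\quad(i\ne j),\qquad\mathrm{Var}(Q_i\mid U)=\kappa f_\theta(X_i)\,\mathbb E(t(V_i)^2\mid U)+o(1).
$$
Using (16), (3) and $F_n^{-1}(U_j)\to F_X^{-1}(U_j)$, we find that $N^{-1}\mathrm{Var}(\sum_iQ_i\mid U)$ tends to $\kappa\sum_vt(v)^2q_v$ in probability. If this limit is zero, Chebyshev's inequality finishes the proof.

Otherwise we apply Theorem 2.6 of Chen and Shao [1]. It states that if a finite centered $k$-dependent field on $\mathbb Z^d$ has a sum of variance one, then the Kolmogorov distance from that sum to $\mathcal N(0,1)$ is at most $C(k,d)$ times the sum of the third absolute moments. Here $\mathbb E(|Q_i|^3\mid U)\le Cb^{-1/2}$, so the conditional distance is $O_P((Nb)^{-1/2})$. Taking expectations gives the normal limit.

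Finally, $\mathrm{Var}(\hat q_v\mid U)=O((Nb_n)^{-1})$ and
$$
\mathbb E(\hat q_v\mid U)=\frac1N\sum_{i\in\Lambda}f_\theta(X_i)\,\mathbb P(V_i=v\mid U)+o(1).
$$
This tends to $q_v$ in probability, again by (16). ∎

*Proof of Proposition 1.* The spectral density is continuous and positive. So the covariance operator of $W$, and its restriction to any set of sites, has spectrum in a fixed interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$.

Given the other sites, $W_0$ is normal with a random mean $\mu$ and a fixed variance $v\ge\lambda_-$. Thus
$$
\gamma_0(\Phi(w))=v^{-1/2}\exp\big(w^2/2-(w-\mu)^2/2v\big).
$$
On compact sets of $w$, every derivative of this function is bounded uniformly in $\mu$. This gives (A4).

By the theorem of Kolmogorov and Rozanov [9], the strong mixing coefficient of two jointly Gaussian vectors is at most the largest correlation between linear combinations of their coordinates. For $W_D$ and $W_{D+j}$, this correlation is at most $\lambda_-^{-1}\sum_{k,l\in D}|r(j+l-k)|$. This gives (A5).

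For (A6), let $\mathsf R$ be the covariance matrix on $\{0\}\cup S\cup S'$. We have $\mathsf R^{-1}=\lambda_+^{-1}\sum_{k\ge0}(\mathrm{Id}-\mathsf R/\lambda_+)^k$. Truncating both this series and the summable sequence $r$ shows that $\mathsf R^{-1}$ is within $\epsilon_m$, in operator norm, of a matrix whose entries vanish for $|i-j|\ge m$. Here $\epsilon_m\le1/\lambda_-$ and $\epsilon_m\to0$, uniformly in $S$ and $S'$.

The regression coefficients of $W_0$ on $W_{S\cup S'}$ are $-(\mathsf R^{-1})_{0j}/(\mathsf R^{-1})_{00}$, and $(\mathsf R^{-1})_{00}\ge1$. Those indexed by $S'$ therefore have $\ell^2$ norm at most $\epsilon_m$. Deleting them raises the mean square prediction error by at most $\lambda_+\epsilon_m^2$. Hence
$$
I(W_0;W_{S'}\mid W_S)=\frac12\log\frac{\mathrm{Var}(W_0\mid W_S)}{\mathrm{Var}(W_0\mid W_{S\cup S'})}\le\frac{\lambda_+\epsilon_m^2}{2\lambda_-},
$$
which gives (A6). ∎

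*Proof of Lemma 4.* Suppose that $J(S\cup\{e\})=J(S)$. Let $w=w(Y_S)$ be the maximizer in (6) for $\sigma(Y_S)$. It is bounded and nonnegative, and $\mathbb Ew>0$. It is then also the maximizer for $\sigma(Y_{S\cup\{e\}})$, so $\mathbb E(\xi_0-w\eta_0\mid Y_e)=0$. Since $\theta_e$ is independent of $(U,Y_S)$,
$$
\phi_\theta(t)\,\mathbb E\big[(\xi_0-w\eta_0)\exp(\mathrm itX_e)\big]=0\qquad\text{for all real }t.
$$
Thus $\mathbb E(\xi_0-w\eta_0\mid X_e)=0$. The variable $W_e=\Phi^{-1}(F_X(X_e))$ is a function of $X_e$, so we may multiply by $\mathcal E_t=\exp(tW_e-t^2/2)$ and integrate. With $w_0=\Phi^{-1}(F_X(0))$, we obtain
$$
C^{-1}\mathbb E(w\mathcal E_t)\le\mathbb E(\xi_0\mathcal E_t)=\mathbb E(\mathcal E_t\mid W_0=w_0)=\exp\big(tr(e)w_0-t^2r(e)^2/2\big). \tag{17}
$$

We show that the left side cannot decay this fast. By the Cameron–Martin formula, $\mathbb E(w\mathcal E_t)$ is the mean of $w(Y_S)$ when each $W_j$ is shifted by $tr(j-e)$. Remove the shift at the finitely many sites with $|j|\le L$. All the $X_j$ stay in $A$, so by (5) the mean changes by at most a factor $C_L$ that does not depend on $t$.

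The remaining shift is $tk$, where $k_j=r(j-e)\mathbf 1_{\{|j|>L\}}$. The covariance operator is invertible on $\ell^2$. So there is a variable $Z$ in the closed linear span of $W$ with $\mathbb E(ZW_j)=k_j$ for all $j$, and $\mathbb EZ^2\le\|k\|_{\ell^2}^2/\lambda_-$. Choose $L$ so large that $\mathbb EZ^2<r(e)^2$. The Cameron–Martin formula and Jensen's inequality give
$$
C_L\,\mathbb E(w\mathcal E_t)\ge\mathbb E\big(w\exp(tZ-t^2\mathbb EZ^2/2)\big)\ge(\mathbb Ew)\exp\Big(t\,\frac{\mathbb E(wZ)}{\mathbb Ew}-\frac{t^2\,\mathbb EZ^2}2\Big).
$$
This contradicts (17) as $t\to\infty$. ∎
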